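# The cross-entropy method solves planted max-cut down to the information-theoretic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyse the cross-entropy (CE) method, with a fixed sample size and a uniform start, on the max-cut problem for an $n$-vertex random graph with a planted bisection and logarithmic average degree. Let the smoothing parameter be $n^{-\gamma}$ with $\gamma>1/2$. We prove that, strictly above the information-theoretic threshold for exact recovery, the method converges to the maximum cut with probability tending to 1. We determine the running time to first order. For $\gamma$ close to $1/2$ it is at most $n^{1+\epsilon}$ evaluations. The method fails for $\gamma<1/2$, and no smoothing sequence succeeds in $o(n)$ evaluations.

*Keywords:* Cross-entropy method; Max-cut; Stochastic block model; Running time

## 1. Introduction

The cross-entropy (CE) method [19] is a general-purpose technique for discrete optimization. Each iteration draws candidate solutions from a product distribution, and then moves that distribution towards the best of them by an amount set by a smoothing parameter $\alpha$. Max-cut is its standard application [18], and instances with a planted optimal partition are a standard test [3].

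Existing theory says little about such problems. Costa, Jones and Kroese [6] proved that, for constant $\alpha$, the sampling distribution converges to a unit mass, and that an optimum is generated with probability close to 1 if $\alpha$ is small enough. Their bound needs $\alpha$ to be exponentially small in the number of variables, and it does not identify the limit. They asked for results on transient behaviour and on the joint effect of the parameters. Margolin [15] and Wu and Kolonko [21] prove limit theorems for other versions of the method, and González et al. [7] give a deterministic approximation for a fixed problem as $\alpha\to0$. Polynomial running times are known for test functions and for special travelling salesman instances [12,20,21,22].

Our main contribution is a guarantee for the algorithm of [6] on planted max-cut. The $n$ vertices are split into two equal classes. Edges appear independently, with probability $a\log n/n$ between the classes and $b\log n/n$ within them, where $a>b>0$ are fixed. If $\sqrt a-\sqrt b<\sqrt2$, no algorithm can recover the classes with probability tending to 1 [1,16]. We show that the CE method does so whenever $\sqrt a-\sqrt b>\sqrt2$, for any fixed sample size $N$, any number $N_{\rm b}<N$ of best-performing candidates, and $\alpha=n^{-\gamma}$ with $\gamma>1/2$. From the uniform start it converges to the maximum cut, which it first generates after $(1+o(1))T_n$ iterations, where

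$$T_n=\frac{(2\gamma+1)\sqrt{a+b}}{4I\,(a-b)}\;n^{\gamma+1/2}\sqrt{\log n}. \tag{1}$$

Here $I$ is the expected average of the $N_{\rm b}$ largest of $N$ independent standard normal variables, known as the selection intensity [17]. We also show that the method fails for $\gamma<1/2$, and that every smoothing sequence needs order $n$ iterations. Thus the signal threshold, the smoothing threshold and the best running-time exponent are all sharp.

The signal threshold is already attained by semidefinite programming [8] and by spectral methods [2], which are designed for this model and read the graph. The CE method only compares cut values. Among general-purpose methods, the Metropolis algorithm [11] and hill-climbing [4] are known to find planted bisections in much denser graphs with a much stronger signal, and Glauber dynamics is known to achieve partial recovery [14]. We know of no earlier proof that a general-purpose search heuristic reaches the exact threshold.

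Three ideas are borrowed. The resampling in Lemma 4 comes from Stein's method [5], the leave-one-out argument in Lemma 6 follows [2], and the failure for large $\alpha$ is an instance of genetic drift [20].

Section 2 describes the model and the algorithm. Section 3 contains the results and their proofs, and Section 4 discusses them.

## 2. A CE algorithm for planted max-cut

Let $n$ be even, and let $v\in\{-1,1\}^n$, with $\sum_i v_i=0$, encode the planted classes. Let $\mathcal E$ be the edge set of the random graph described above. A partition is a vector $x\in\{-1,1\}^n$, and $S(x)$ is the number of edges that it cuts. We parameterize a product distribution by its mean $m\in[-1,1]^n$, so that $m=2\mathbf p-\mathbf 1$ in the notation of [6]. The integers $1\le N_{\rm b}<N$ are fixed.

**Algorithm 1** (*CE algorithm*).

1. Set $m_0=0$ and $t=1$.
2. Draw $X^{(1)},\dots,X^{(N)}$ independently from the product distribution with mean $m_{t-1}$. Rank them by $S$, breaking ties uniformly at random.
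3. Let $w_t$ be the average of the best $N_{\rm b}$ candidates, and set $m_t=(1-\alpha_t)m_{t-1}+\alpha_tw_t$.
4. Increase $t$ by 1 and return to Step 2.

The algorithm is unaffected by the relabelling $x_i\mapsto v_ix_i$, which we now make. The planted partition becomes $\pm\mathbf 1$, and

$$S(x)=\tfrac12|\mathcal E|+\tfrac14x^{\mathsf T}Wx,$$

where $W_{ij}$ is $1$ for an edge between the classes, $-1$ for an edge within a class, and $0$ otherwise. If $x^{i\pm}$ denotes $x$ with coordinate $i$ set to $\pm1$, then $S(x^{i+})-S(x^{i-})=(Wx)_i$. Put

$$d=\log n,\qquad \lambda=(a-b)d/2,\qquad B=W/\lambda,\qquad D_i=(B\mathbf 1)_i .$$

"Whp" means with probability tending to 1. Positive constants $c,C$ may depend on all fixed parameters and may change from line to line. We write $A\lesssim A'$ if $|A|\le n^{o(1)}A'$, uniformly in all varying quantities. The Euclidean norm and its operator norm are $|\cdot|$; the maximum norm and its operator norm are $\|\cdot\|$. Functions act on vectors coordinatewise, and $\circ$ is the coordinatewise product.

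**Lemma 1.** *The following hold whp.*

1. *All degrees are at most $Cd$, at least $n/4$ of them are odd, and $|\mathcal E|\sim(a+b)nd/4$.*
2. *$B=B_0+Y$, where $B_0=n^{-1}\big(\mathbf 1\mathbf 1^{\mathsf T}-\frac{a+b}{a-b}vv^{\mathsf T}\big)$, $|Y|\le Cd^{-1/2}$ and $\|Y\|\le C$.*
3. *If $\sqrt a-\sqrt b>\sqrt2$, then $\min_iD_i\ge\delta$ for a constant $\delta>0$, and $\pm\mathbf 1$ are the only maximizers of $S$.*

**Proof.** Part 1 follows from Chernoff's bound and Chebyshev's inequality, since the variables $(-1)^{\deg i}$ and their pairwise products have mean $o(1)$. By [13, Theorem 5.2], an adjacency matrix with independent edges of probability $O(d/n)$ is whp within $C\sqrt d$ of its mean in operator norm. This gives part 2.

Chernoff's bound with parameter $\frac12\log(a/b)$ gives, for $\delta>0$,

$$\mathbb P(D_i\le\delta)\le n^{-(\sqrt a-\sqrt b)^2/2+C\delta+o(1)}, \tag{2}$$

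with $C$ independent of $\delta$. A union bound proves the first claim of part 3. As in [8], the matrix $\operatorname{diag}(D)-B$ then annihilates $\mathbf 1$ and is positive definite on $\mathbf 1^\perp$. Its quadratic form at $x\in\{-1,1\}^n$ equals $4(S(\mathbf 1)-S(x))/\lambda$, which proves the second claim. □

From now on the graph satisfies Lemma 1. The top eigenvalue of $B$ is $\mu=1+O(d^{-1/2})$, with a unit eigenvector $u$ satisfying $|u-\mathbf 1/\sqrt n|\le Cd^{-1/2}$. All other eigenvalues lie in $[-C,Cd^{-1/2}]$. Let $P_\perp=\mathrm{Id}-uu^{\mathsf T}$.

**Lemma 2.** *Let $R=\prod_j(\mathrm{Id}+s_jB)$, where $0\le s_j\le c$ and $\tau=\sum_js_j=O(d)$, or let $R=e^{\tau B}$ with $0\le\tau=O(d)$. Then*

$$\|u\|\lesssim n^{-1/2},\qquad \|RP_\perp\|\lesssim1,\qquad \|R\|\lesssim e^{\mu\tau}.$$

**Proof.** With $\theta=(\log d)^{-1/2}$,

$$\|Y^l\|\le\min\{C^l,\sqrt n\,(Cd^{-1/2})^l\}\le n^{\theta/2}(Cd^{-\theta/2})^l .$$

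Both $\theta$ and $d^{-\theta/2}$ tend to zero. Hence $\sum_l\mu^{-l}\|Y^l\|\lesssim1$, and every partial product of the matrices $\mathrm{Id}+s_jY$ has norm at most $\sum_l\tau^l\|Y^l\|/l!\lesssim1$.

Also $\|B_0y\|\le C|y|/\sqrt n$. The identity $u=\sum_{l\ge0}\mu^{-l-1}Y^lB_0u$ now gives the first bound.

Let $y_0=P_\perp x$ and $y_j=(\mathrm{Id}+s_jB)y_{j-1}$. Then $\|y_0\|\lesssim\|x\|$ and $|y_j|\le e^{C\tau/\sqrt d}|x|\lesssim\sqrt n\|x\|$. Variation of constants in $y_j=(\mathrm{Id}+s_jY)y_{j-1}+s_jB_0y_{j-1}$ gives the second bound, and the third follows. The exponential is a limit of such products. □

## 3. Convergence results

Section 3.1 gives necessary conditions for success. Sections 3.2 and 3.3 study the mean update and the flow that approximates it. The main result is in Section 3.4.

### 3.1. Generating an optimal solution

**Theorem 1** (*Necessary conditions*). *Let $S$ be any objective function, and fix $x^*\in\{-1,1\}^n$.*

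1. *There is $c=c(N,N_{\rm b})>0$ such that, for every deterministic smoothing sequence, whp $x^*$ is not generated in the first $cn$ iterations.*
2. *If $\alpha_t=n^{-\gamma}$ with $0\le\gamma<1/2$, then whp $x^*$ is never generated.*

**Proof.** Consider the neutral process that always selects the first $N_{\rm b}$ candidates. Its coordinates are independent martingales. In Algorithm 1, the selected candidates, taken in random order, have density at most $K=\binom N{N_{\rm b}}$ with respect to $N_{\rm b}$ independent draws. So the law of $(m_0,\dots,m_T)$ has density at most $K^T$ with respect to the neutral law. Under the neutral law, each candidate equals $x^*$ with probability $2^{-n}$. Hence $x^*$ is generated by time $T$ with probability at most $NTK^T2^{-n}$. This proves part 1.

For part 2, take $T=\lceil3N_{\rm b}\alpha^{-2}d\rceil=o(n)$. Under the neutral law,

$$\mathbb E(1-m_{T,i}^2)=(1-\alpha^2/N_{\rm b})^T\le n^{-3}.$$

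By symmetry, each coordinate therefore has chance $1/2-o(1)$ of giving the value $x_i^*$ a probability of at most $n^{-2}$ at time $T$. In Algorithm 1, some coordinate does so except with probability $K^T(2/3)^n=o(1)$. Until that value is drawn, its probability shrinks by the factor $1-\alpha$ at each iteration. So it is drawn after time $T$ with probability at most $Nn^{-2}/\alpha=o(1)$. Part 1 covers the first $T$ iterations. □

### 3.2. The mean update

Let $X$ have the product distribution with mean $m$, and let $F$ be the distribution function of $S=S(X)$. Let $N_{\rm b}\phi(y)$ be the probability that a candidate with integer score $y$ is selected. Then

$$\phi(y)=N_{\rm b}^{-1}\int_0^1 G\big((1-t)F(y-1)+tF(y)\big)\,dt, \tag{3}$$

where $G(p)=\mathbb P(\mathrm{Bin}(N-1,1-p)<N_{\rm b})$ is a polynomial. The mean update $h(m)=\mathbb Ew-m=N\,\mathbb E[\phi(S)(X-m)]$ has coordinates

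$$h_i(m)=(1-m_i^2)\,\omega_i,\qquad \omega_i=\tfrac N2\,\mathbb E\big[\phi(S(X^{i+}))-\phi(S(X^{i-}))\big]. \tag{4}$$

Write $\Delta f(y)=f(y+1)-f(y)$, and define

$$\kappa(m)=\tfrac N2\,\mathbb E\,\Delta\phi(S),\qquad V(m)=(\mathbf 1-m^2)\circ Bm .$$

**Lemma 3.** *Take $N$ independent copies of a variable with variance at most $\sigma^2$, and let $\ell>0$. The $N_{\rm b}$th and $(N_{\rm b}+1)$th largest differ by less than $\ell$ with probability at least $c/(1+\sigma/\ell)$.*

**Proof.** Write the copies as images of uniform variables under the quantile function. The two relevant uniform order statistics have joint density bounded below on $\{1/4<p<p'<3/4\}$. By Chebyshev's inequality, the quantile function maps $(1/4,3/4)$ into an interval of length $4\sigma$. Cover that interval by $J\le1+4\sigma/\ell$ disjoint half-open intervals of length $\ell$. Their preimages in $(1/4,3/4)$ are intervals whose squared lengths sum to at least $1/(4J)$. So both order statistics fall in the same preimage with probability at least $c/J$. □

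**Lemma 4.** *Fix $\eta,A>0$, and let $\|m\|\le1-\eta$. For each fixed $l\ge1$ we have $\Delta^lF\lesssim n^{-l/2}$ and $\Delta^l\phi\lesssim n^{-l/2}$. Moreover,*

$$\frac{c}{\sqrt{nd}+d\sqrt n\,\|m\|}\le\kappa(m)\lesssim n^{-1/2},\qquad h(m)=\lambda\kappa(m)\big(V(m)+r(m)\big). \tag{5}$$

*There are a matrix $\Lambda$, independent of $m$ and with absolute row and column sums $\lesssim1$, and a scalar $k(m)\lesssim n^{-1/2}$, such that*

$$\|r(m)-k(m)\Lambda m\|\lesssim n^{-1/2}\|m\|^3+n^{-1}\|m\|+n^{-A}. \tag{6}$$

**Proof.** *Smoothness.* Greedily choose an induced matching of at least $cn/d^2$ edges $\{i,j\}$, each with $\deg i$ odd. Given the coordinates outside the matching, $S$ is a constant plus independent contributions from these edges. Each contribution takes its four values with probability at least $\eta^2/4$ each.

Flipping $x_i$ changes the contribution by $\ell$ or $\ell'$, according to the value of $x_j$. These integers are odd, have size at most $Cd$, and differ by 2. So 1 is an integer combination of $\ell$ and $\ell'$ with coefficients $O(d)$. For $|t|\le\pi$, one of $t\ell$ and $t\ell'$ is therefore at distance at least $c|t|/d$ from $2\pi\mathbb Z$. The characteristic function of the contribution has modulus at most $1-ct^2/d^2$, and consequently

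$$|\mathbb Ee^{\mathrm itS}|\le\exp(-cnt^2/d^4),\qquad |t|\le\pi. \tag{7}$$

Fourier inversion gives $\Delta^lF\lesssim n^{-l/2}$. The same bound for $\phi$ follows from (3) and the product rule for differences. It includes the upper bound on $\kappa$.

*Lower bound on $\kappa$.* The quantity $2N_{\rm b}\kappa/N$ is the probability that candidate 1 is rejected but would be selected if its score rose by 1. This happens when it has rank $N_{\rm b}+1$ and ties with the candidate above it. The Efron–Stein inequality gives $\operatorname{Var}S\le C(nd+nd^2\|m\|^2)$. Apply Lemma 3 with $\ell=1$.

*Expansion.* Fix $i$. Call a function $Q(x,m)$ *local* if

- it involves only coordinates within bounded graph distance of $i$;
- it is polynomial in $m$, and it and its $m$-derivatives up to order three are bounded by a power of $d$;
- $Q(-x,-m)=-Q(x,m)$.

We use Newton's formula: for an integer $Z$ bounded by a power of $d$, the difference between $f(y+Z)$ and $\sum_{l\le q}\binom Zl\Delta^lf(y)$ is $\lesssim\sup|\Delta^{q+1}f|$.

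Apply this in (4) with $Z_\pm=(\pm1-X_i)(WX)_i/2$. Up to an error $\lesssim n^{-(q+1)/2}$,

$$\omega_i=\tfrac N2\sum_{l=1}^q\mathbb E[Q_l\,\Delta^l\phi(S)],\qquad Q_l=\binom{Z_+}l-\binom{Z_-}l .$$

Each $Q_l$ is local, and $Q_1=(WX)_i$.

Now let $Q$ be any local function. Obtain $X'$ from $X$ by resampling the coordinates on which $Q$ depends, and put $Z=S(X')-S(X)$. Since $Q(X,m)$ is independent of $X'$, Newton's formula gives, with the same error,

$$\mathbb E[Q\,\Delta^l\phi(S)]=\mathbb EQ\cdot\mathbb E\Delta^l\phi(S)-\sum_{j=1}^{q-l}\mathbb E\Big[Q\;\mathbb E\big[\tbinom Zj\,\big|\,X\big]\,\Delta^{l+j}\phi(S)\Big].$$

Because $S$ is even, each new factor $Q\,\mathbb E[\binom Zj|X]$ is again local. The order of the difference increases at each step, so finitely many repetitions give

$$\omega_i=\kappa(m)(Wm)_i+\sum_{l=2}^q\mathbb E\Delta^l\phi(S)\,R_{i,l}(m)+O(n^{-(q+1)/2+o(1)}).$$

Each $R_{i,l}$ is an odd polynomial in the coordinates of $m$ near $i$, with derivatives up to order three $\lesssim1$. Hence $R_{i,l}(m)\lesssim\|m\|$, and $R_{i,2}$ differs from its linear part $(\Lambda m)_i$ by $\lesssim\|m\|^3$. Locality bounds the row and column sums of $\Lambda$. Take $q\ge2A+2$, multiply by $1-m_i^2$, and divide by $\lambda\kappa(m)$. □

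**Lemma 5.** *Fix $\eta\in(0,1)$, and let $\|m\|\le n^{-\eta}$. Then*

$$\frac{\kappa(m)}{\kappa(0)}-1\lesssim n^{-\eta/2},\qquad \lambda\kappa(0)\sim I(a-b)\sqrt{\frac{d}{(a+b)n}}, \tag{8}$$

$$\operatorname{Var}(u\cdot w)=\frac1{N_{\rm b}}+o(1),\qquad \operatorname{Cov}(w_j,w_k)-\frac{1-m_j^2}{N_{\rm b}}\,1_{\{j=k\}}\lesssim n^{-1/2}. \tag{9}$$

**Proof.** Couple $X$ coordinatewise with a uniform vector $X'$, so that $\mathbb P(X_i\ne X_i')\le n^{-\eta}$. Summing covariances over adjacent edges gives $\operatorname{Var}(S(X)-S(X'))\lesssim n^{1-\eta}$. The value of $\kappa$ is unchanged by an integer shift of the score, so after such a shift we may assume that $\mathbb E|S(X)-S(X')|\lesssim n^{(1-\eta)/2}$.

The two characteristic functions then differ by $\lesssim|t|n^{(1-\eta)/2}$. By (7) and Fourier inversion, the two versions of $F$ differ by $\lesssim n^{-\eta/2}$, and those of $\Delta F$ by $\lesssim n^{-(1+\eta)/2}$. By (3), the latter bound also holds for $\Delta\phi$. Together with $\Delta^2\phi\lesssim n^{-1}$, this proves the first claim in (8).

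Let $\sigma_0^2=|\mathcal E|/4$. The variables $(S-\mathbb ES)/\sigma_0$ and $u\cdot(X-m)$ have variances $1+o(1)$ and covariance $o(1)$. Each is a sum of $\lesssim n$ terms of size $\lesssim n^{-1/2}$, with a joint dependency graph of degree $\lesssim1$. A sum with variance bounded below is asymptotically normal if the product (number of terms) × (degree)² × (term bound)³ tends to zero [10, Theorem 2]. So the pair converges to two independent standard normal variables. Uniform integrability gives the first claim in (9). It also shows that the mean selected score exceeds $\mathbb ES$ by $(I+o(1))\sigma_0$.

At $m=0$, this excess equals $\frac N2\sum_{\{i,j\}\in\mathcal E}W_{ij}\,\mathbb E[X_iX_j\phi(S)]$. Newton's formula gives

$$\mathbb E[X_iX_j\phi(S)]=\tfrac12W_{ij}\,\mathbb E\Delta\phi(S)+O(n^{-1+o(1)}).$$

So the excess is $(2+o(1))\sigma_0^2\kappa(0)$, and the second claim in (8) follows.

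Finally, write $w-m=N_{\rm b}^{-1}\sum_p1_p\,(X^{(p)}-m)$, where $1_p$ indicates selection, and expand $\mathbb E[(w-m)_j(w-m)_k]$. In each term, recompute the indicators after resampling the two coordinates that appear. They change only if two scores are within $Cd$ of each other, which has probability $\lesssim n^{-1/2}$. The new indicators are independent of those two coordinates, so only the stated diagonal term remains. Since $h_j\lesssim n^{-1/2}$, this completes (9). □

### 3.3. A deterministic flow

Fix $\beta>0$, and put

$$g(\tau)=n^{-\beta}e^{\mu\tau},\qquad \vartheta(\tau)=\operatorname{arsinh}g(\tau),$$

so that $\vartheta'=\mu\tanh\vartheta$. Let $\theta(\tau)\in\mathbb R^n$ solve

$$\theta'=B\tanh\theta,\qquad \theta(0)=\vartheta(0)\mathbf 1 .$$

Then $\widehat m=\tanh\theta$ solves $\widehat m'=V(\widehat m)$.

**Lemma 6.** *Fix $\bar g\ge1$. Whp, uniformly in $i$ and in $\tau\ge0$ with $g(\tau)\le\bar g$,*

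$$\|\theta(\tau)\|\le Cg(\tau),\qquad \theta_i(\tau)=D_i\vartheta(\tau)+o(1).$$

**Proof.** We first record a stability estimate. Suppose that $z(0)=0$ and

$$z'=B\big(\tanh x-\tanh(x-z)\big)+f,$$

where $\|x\|,\|x-z\|\le Cg$, $|f|\le\rho g$ and $|u\cdot f|\le\rho g/d$. Then

$$|z|\le C\rho g. \tag{10}$$

Indeed, $z'-Bz-f$ has Euclidean norm at most $Cg^2|z|$. In the variation of constants formula, the part of $f$ along $u$ contributes at most $C\rho g$ because $\tau=O(d)$. The orthogonal part does so because of the spectral gap. Gronwall's inequality for $|z|/g$ gives (10), since $\int g^2=O(1)$.

Let $\theta^{(i)}$ be the flow for the graph with vertex $i$ deleted, with the same $\lambda$ and initial value. Let $\bar\theta^{(i)}$ be the average of its coordinates, and set

$$U_i(\tau)=\{j\ne i:\ |\theta^{(i)}_j-\bar\theta^{(i)}|>d^{-1/4}|\bar\theta^{(i)}|\}.$$

This set is independent of the edges at $i$. When $|U_i(\tau)|\le nd^{-1/3}$, Chernoff's bound shows that $i$ has at most $d/\sqrt{\log d}$ neighbours in it, except with probability $n^{-\omega(1)}$. Whp this implication holds for all $i$ and all $\tau\in n^{-1}\mathbb Z\cap[0,d^2]$.

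Choose a constant $C_1\ge\max_i|D_i|+2$. Work up to the first time at which $\|\theta\|=C_1g$, or at which the Euclidean distance between some $\theta^{(i)}$ and the corresponding coordinates of $\theta$ equals $g$.

First take $x=\theta$ and $z=\theta-\vartheta\mathbf 1$. Then $f=\tanh\vartheta\,(B-\mu)\mathbf 1$ is orthogonal to $u$, and $|f|\le Cg\sqrt{n/d}$. So (10) gives

$$|\theta-\vartheta\mathbf 1|\le Cg\sqrt{n/d}.$$

Next take $z_j=\theta_j-\theta_j^{(i)}$ for $j\neq i$, and $z_i=0$. Then $f_j=B_{ji}\tanh\theta_i$ for $j\ne i$, and $|f_i|\le C|z|/\sqrt d$. Hence $|f|\le Cg/\sqrt d$, and $u\cdot f\lesssim n^{-1/2}g$ by Lemma 2. So (10) gives $|z|\le Cg/\sqrt d$.

It follows that $\bar\theta^{(i)}=\vartheta+O(g/\sqrt d)$ and $|U_i|\le Cn/\sqrt d$. Splitting the neighbours of $i$ according to membership of $U_i$, we obtain

$$\sum_j|B_{ij}|\,|\theta_j-\vartheta|\le Cg\big(d^{-1/4}+(\log d)^{-1/2}\big)=o(g).$$

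This holds at grid times, and hence at all times, since the derivatives are $O(g)$. Therefore $\theta_i'=D_i\tanh\vartheta+o(g)$, and

$$\theta_i=\vartheta(0)+D_i(\varthe{}ta-\vartheta(0))/\mu+o(g).$$

Neither stopping condition is reached while $g\le\bar g$, and the lemma follows. □

### 3.4. Constant smoothing parameter

**Theorem 2** (*Convergence to the maximum cut*). *Fix $a>b>0$ with $\sqrt a-\sqrt b>\sqrt2$, integers $1\le N_{\rm b}<N$, and $\gamma>1/2$. Run Algorithm 1 with $\alpha_t=\alpha=n^{-\gamma}$. Whp, over the graph and the algorithm, the sampling distribution converges to a unit mass at the maximum cut, which is the planted partition. The first iteration $T$ at which this cut is generated satisfies $T/T_n\to1$ in probability, with $T_n$ as in* (1).

**Proof.** *Step 1: Scales.* Put $\beta=\gamma/2-1/4$, $\varepsilon=n^{-\beta}$ and $s=\alpha\lambda\kappa(0)$. We condition on a graph satisfying Lemmas 1 and 6, where the constant $\bar g$ is chosen in Step 5. By (8),

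$$ns\to0,\qquad \alpha^2/s\asymp\varepsilon^2d^{-1/2},\qquad T_n\sim(\tfrac12+\beta)\,d/s .$$

While $\|m_t\|$ is bounded away from 1, Lemma 4 with $A=\beta+1$ gives

$$m_{t+1}=m_t+s_t\big(V(m_t)+r_t\big)+\alpha\xi_{t+1},\qquad \|r_t\|\lesssim n^{-1/2}\|m_t\|+\varepsilon/n . \tag{11}$$

Here $s_t=\alpha\lambda\kappa(m_t)$, $r_t=r(m_t)$, and $\xi_{t+1}$ is $w_{t+1}$ minus its conditional mean. Always $\|\xi_t\|\le2$, and $y\cdot\xi_t$ has conditional variance at most $N|y|^2$. By Azuma's inequality, $M_t=\alpha\sum_{j\le t}\xi_j$ satisfies whp

$$\max_{t\le2T_n}\|M_t\|\lesssim\varepsilon. \tag{12}$$

Let $z_t=u\cdot m_t$ and $\Pi_t=(1+\mu s)^t$. Let $t_0$ and $t_1$ be the first times at which $\Pi_t\ge n^{1/2}$ and $\Pi_t\ge n^{1/2+\beta/4}$, respectively. Let $\nu$ be the first time at which

$$|z_t|>\varepsilon\Pi_t\quad\text{or}\quad\|m_t\|>L\varepsilon(1+\Pi_t/\sqrt n),$$

where $L=n^{o(1)}$ is chosen in Step 3. For $t<\nu$ with $t\le t_1$, Lemma 5 applies, and $s_t/s=1+O(n^{-c})$.

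*Step 2: Cancellation in odd forms.* At first $z_t$ is about $\sqrt n$ times smaller than $|m_t|$. A worst-case bound on the cubic part of $V$ could therefore swamp it. We show that odd polynomials in $m_t$ have square-root cancellation.

Consider a form $\Phi(m)=\sum C_{i_1\dots i_q}m_{i_1}\cdots m_{i_q}$. Define its *size* as the largest sum of the $|C_{i_1\dots i_q}|$ in which one index is held fixed. Having size $\lesssim1$ is preserved by a linear substitution with absolute row and column sums $\lesssim1$. It is also preserved by passing to any of

$$\nabla\Phi\cdot Bm,\qquad \nabla\Phi\cdot(m^2\circ Bm),\qquad \sum_km_k^2\,\partial_k^2\Phi,\qquad \sum_k\partial_k^2\Phi\quad(q\ge3).$$

At points of maximum norm $\lesssim\varepsilon$, each first derivative of such a form is $\lesssim\varepsilon^{q-1}$, and the absolute sum of its $l$th derivatives is $\lesssim n\varepsilon^{q-l}$.

For odd $q$, let $K_q$ be the supremum of

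$$\frac{\mathbb E[\,|\Phi(m_t)|;\ t<\nu\,]}{\sqrt n\,\varepsilon^q\,\Pi_t}$$

over $t\le t_0$ and forms of degree $q$ and size at most 1. Put $K_{-1}=0$. Trivially $K_q\lesssim\sqrt n$. We claim that

$$K_q\lesssim1+K_{q-2}+n^{-c}K_q+\varepsilon^2K_{q+2}. \tag{13}$$

Fix $\Phi$ and $t$. On $\{t<\nu\}$, replacing $m_t$ by $P_\perp m_t$ changes $\Phi$ by $\lesssim n\varepsilon^{q-1}|z_t|\,\|u\|\lesssim\sqrt n\varepsilon^q\Pi_t$. Set

$$\Phi_j(m)=\Phi\big((\mathrm{Id}+sB)^{t-j}P_\perp m\big),\qquad y_j=(\mathrm{Id}+sB)m_j .$$

By Lemma 2 and the symmetry of $B$, each $\Phi_j$ has size $\lesssim1$. Moreover,

$$\Phi(P_\perp m_t)=\sum_{j<t}\big[\Phi_{j+1}(m_{j+1})-\Phi_{j+1}(y_j)\big].$$

By (11), $m_{j+1}-y_j=sf_j+\alpha\xi_{j+1}$, where

$$f_j=(s_j/s-1)Bm_j+(s_j/s)(r_j-m_j^2\circ Bm_j).$$

For $j<\nu$ we have $\|f_j\|\lesssim\varepsilon$, and $\alpha\lesssim\varepsilon\sqrt s$. So Taylor's formula writes the $j$th summand as

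$$s\nabla\Phi_{j+1}(m_j)\cdot f_j+\alpha\nabla\Phi_{j+1}(y_j)\cdot\xi_{j+1}+\tfrac12\alpha^2\nabla^2\Phi_{j+1}(m_j)[\xi_{j+1},\xi_{j+1}],$$

with a remainder $\lesssim n\varepsilon^qs^{3/2}$. There are $\lesssim1/s$ summands. We stop their sum at $\nu$ and bound each contribution in mean absolute value, in units of $\sqrt n\varepsilon^q\Pi_t$.

- The remainders contribute $\lesssim\sqrt{ns}\le1$.
- The first term contributes $\lesssim n^{-c}K_q+1+\varepsilon^2K_{q+2}$, from the three parts of $f_j$.
- The second term and the conditionally centred third term are martingale differences. Their conditional variances are $\lesssim(sn+s^2n^2)\varepsilon^{2q}$, so they contribute $\lesssim1$.
- By (9), the conditional mean of the third term is $\frac{\alpha^2}{2N_{\rm b}}\sum_k(1-m_{j,k}^2)\,\partial_k^2\Phi_{j+1}(m_j)$, up to an error $\lesssim s\sqrt n\varepsilon^q$. It contributes $\lesssim K_{q-2}+\varepsilon^2K_q+1$.

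This proves (13). Absorbing the small multiples of $K_q$, induction on $q$ gives $K_q\lesssim1+\varepsilon^2K_{q+2}$. Iterate this a fixed number $k>1/(4\beta)$ of times and use the trivial bound. We conclude that

$$K_q\lesssim1\quad\text{for every fixed odd }q. \tag{14}$$

*Step 3: Leaving the uniform distribution.* By (11),

$$z_{t+1}=(1+\mu s_t)z_t+s_t\zeta_t+\alpha u\cdot\xi_{t+1},\qquad \zeta_t=u\cdot(r_t-m_t^2\circ Bm_t).$$

We claim that

$$\mathbb E[\,|\zeta_t|;\ t<\nu\,]\le n^{-c}\varepsilon\Pi_t,\qquad t\le t_1. \tag{15}$$

For $t\le t_0$, apply (14) to the forms $\sqrt n\,u\cdot(m^2\circ Bm)$ and $\sqrt n\,u\cdot\Lambda m$, which have size $\lesssim1$. With (6), this bounds the left side by $\lesssim(\varepsilon^2+n^{-1/2})\varepsilon\Pi_t$. For $t>t_0$ we have $\|m_t\|\lesssim\varepsilon\Pi_t/\sqrt n$, and the bound $|u\cdot y|\le\sqrt n\|y\|$ suffices.

For $t\le\nu\wedge t_1$, the product $\widetilde\Pi_t=\prod_{j<t}(1+\mu s_j)$ equals $(1+o(1))\Pi_t$. By (15) and Markov's inequality, whp and uniformly in such $t$,

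$$z_t/\widetilde\Pi_t=\alpha\sum_{j=1}^tu\cdot\xi_j/\widetilde\Pi_j+O(n^{-c}\varepsilon). \tag{16}$$

The stopped sum is a martingale with variance $O(\alpha^2/s)=o(\varepsilon^2)$. By Doob's inequality, whp $|z_t|\le\varepsilon\Pi_t/2$ for all these $t$.

Next, $y_t=m_t-M_t$ satisfies

$$y_{t+1}=(\mathrm{Id}+s_tB)y_t+s_t(BM_t+r_t-m_t^2\circ Bm_t).$$

Lemma 2 and (12) give, for $t\le\nu\wedge t_1$,

$$\|P_\perp m_t\|\le n^{o(1)}\varepsilon+n^{-c}\varepsilon(1+\Pi_t/\sqrt n), \tag{17}$$

where the factor $n^{o(1)}$ does not depend on $L$. Since $m_t=z_tu+P_\perp m_t$, a sufficiently large $L=n^{o(1)}$ ensures that $\nu>t_1$ whp.

Up to time $t_1$, the conditional variances in (16) sum to $(1+o(1))\alpha^2/(2sN_{\rm b})$, by (9). The increments are at most $2\alpha\sqrt n=o(\alpha/\sqrt s)$. By the martingale central limit theorem [9, Corollary 3.1], the normalized sum is asymptotically normal. Hence whp

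$$\varepsilon\Pi_{t_1}/d\le|z_{t_1}|\le\varepsilon\Pi_{t_1}.$$

By the symmetry $x\mapsto-x$, we may assume that $z_{t_1}>0$.

*Step 4: Following the flow.* Choose $\tau_*$ so that $g(\tau_*)\,u\cdot\mathbf 1=z_{t_1}$. Then $g(\tau_*)=\varepsilon n^{\beta/4+o(1)}$. Lemmas 2 and 6 and variation of constants give

$$\|\widehat m(\tau_*)-z_{t_1}u\|\lesssim\varepsilon+g(\tau_*)^3 .$$

With (17), this yields $\|m_{t_1}-\widehat m(\tau_*)\|\le n^{-c_1}g(\tau_*)$ for a constant $0<c_1<\min(\beta/4,1/2)$.

For $t\ge t_1$, define

$$\tau_t=\tau_*+\sum_{t_1\le j<t}s_j,\qquad g_t=g(\tau_t),\qquad e_t=m_t-(M_t-M_{t_1})-\widehat m(\tau_t).$$

Work while $t\le2T_n$, $g_t\le\bar g$ and $\|e_t\|\le n^{-c_1/2}g_t$. Then $\|m_t\|\le Cg_t$, and $\|m_t\|$ is bounded away from 1. By (11), (12) and Taylor's formula for $\widehat m$,

$$\|e_{t+1}-(\mathrm{Id}+s_tB)e_t\|\le s_t\big(Cg_t^2\|e_t\|+n^{-c_1}g_t\big). \tag{18}$$

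Let $K=n^{o(1)}$, with $K\ge2$, be the factor in the last bound of Lemma 2. Variation of constants gives

$$\frac{\|e_t\|}{g_t}\le n^{-c_1+o(1)}+CK\sum_{t_1\le j<t}s_jg_j^2\,\frac{\|e_j\|}{g_j}.$$

Until $g_t$ reaches $1/K$, Gronwall's inequality gives $\|e_t\|/g_t\lesssim n^{-c_1}$. The remaining flow time is $O(\log K)$. Using $\|B\|\le C$ directly in (18), we lose only a factor $K^{O(1)}$ over this period. So the stopping condition on $e_t$ is not reached. By Lemma 6, uniformly in $i$ and in these times,

$$m_{t,i}=\tanh\big(D_i\operatorname{arsinh}g_t\big)+o(1). \tag{19}$$

We now count iterations. First, $t_1\sim(\frac12+\frac\beta4)d/s$. Fix a small $\eta>0$. While $g_t\le n^{-\eta}$ we have $s_t\sim s$, so $g_t$ reaches $n^{-\eta}$ after $(\frac{3\beta}4-\eta+o(1))d/s$ further iterations. After that, (5) gives $1/s_t\le C(1+\sqrt d\,g_t)/s$. So at most $C(\eta d+\sqrt d)/s$ more iterations are needed to reach $\bar g$. Since $\eta$ is arbitrary, the last time $t_2$ with $g_t\le\bar g$ satisfies $t_2\sim T_n$, and $g_{t_2}=\bar g-o(1)$.

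Up to time $t_2$, the norm $\|m_t\|$ is bounded away from 1. Each candidate therefore equals $\pm\mathbf 1$ with exponentially small probability, and whp $T>t_2$.

*Step 5: Convergence.* Let $\delta$ be as in Lemma 1, and let $\mathcal D=\{m:\min_im_i\ge1-\eta_0\}$. For $m\in\mathcal D$, the probability that at least $\delta\lambda/4$ neighbours $j$ of $i$ have $X_j=-1$ is at most $2^{Cd}\eta_0^{\delta\lambda/4}$. Fix $\eta_0\in(0,1)$ small enough that

$$\mathbb P\big((WX)_i<\delta\lambda/2\big)\le n^{-2}. \tag{20}$$

Put $H=\sum_j(1-m_j)$. By the Efron–Stein inequality, $S(X^{i+})$ has variance at most $Cd^2H$. Rank the $N$ candidates by their scores with coordinate $i$ set to $+1$. Consider the event that candidates $2,\dots,N$ actually have this coordinate equal to $+1$, that candidate 1 has rank $N_{\rm b}$, and that its lead over the next candidate is less than $\delta\lambda/2$. By Lemma 3, this event has probability at least $c/(1+\sqrt H)$.

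Outside the exceptional event in (20), changing coordinate $i$ of candidate 1 from $-1$ to $+1$ never harms it. On the event just described, the change turns rejection into selection. So (4) gives

$$\omega_i\ge\frac c{1+\sqrt H}-Cn^{-2}\ge\frac{c'}{1+\sqrt H},\qquad m\in\mathcal D .$$

Consequently, while $m_t\in\mathcal D$,

$$\mathbb E[H_{t+1}\mid m_t]\le H_t-\frac{c\alpha H_t}{1+\sqrt{H_t}}. \tag{21}$$

Choose $\bar g$ so that $\tanh(\delta\operatorname{arsinh}\bar g)>1-\eta_0/2$. By (19), $\min_im_{t_2,i}\ge1-\eta_0/2$. Every coordinate has nonnegative drift in $\mathcal D$, so by (12) the process stays in $\mathcal D$ until time $2T_n$.

The function $\Psi(H)=2\sqrt H+\log H$ is increasing and concave. By (21), its conditional mean falls by at least $c\alpha$ per iteration in $\mathcal D$. Also $H_{t+1}\ge(1-\alpha)H_t$. By optional stopping, the expected time after $t_2$ until $H\le1/n$ or $\mathcal D$ is left is $O(\sqrt n/\alpha)=o(T_n)$. So whp $H\le1/n$ at a time $(1+o(1))T_n$. The next candidate then equals $\mathbf 1$ whp, which proves that $T/T_n\to1$.

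Finally, $H\le\eta_0$ implies $m\in\mathcal D$. Starting from $H\le1/n$, the maximal inequality for supermartingales shows that $H$ ever exceeds $\eta_0$ with probability at most $1/(n\eta_0)$. By (21), the mean of $H_t$ restricted to paths that have not exceeded $\eta_0$ decays geometrically. Hence $H_t\to0$ almost surely on those paths, that is, $m_t\to\mathbf 1$. □

Steps 1–4 did not use the condition $\sqrt a-\sqrt b>\sqrt2$. They therefore give a result below the threshold as well.

**Corollary 1** (*Partial recovery*). *Fix $a>b>0$, $\gamma>1/2$ and $\eta>0$, and let $\alpha_t=n^{-\gamma}$. Whp there is an iteration $t=(1+o(1))T_n$ at which $\operatorname{sign}(m_t)$ agrees with the planted partition, up to exchanging the classes, on all but $n^{1-(\sqrt a-\sqrt b)^2/2+\eta}$ vertices.*

**Proof.** Take $\bar g=1$ and $t=t_2$. For any fixed $\delta>0$, (19) shows that every vertex with $D_i>\delta$ is placed correctly. Apply (2) and Markov's inequality with $\delta$ small. □

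This exponent matches the minimax error rate found in [23] for the model in which edges are denser within the classes.

## 4. Discussion and conclusion

Costa, Jones and Kroese [6] observed that a smaller smoothing parameter makes the method more reliable but slower. For planted max-cut, Theorems 1 and 2 locate the balance at $\alpha=n^{-1/2}$. With a polynomially larger value, some coordinate freezes in the wrong state. With a polynomially smaller value, the method converges to the optimum at a cost given by (1). To first order, $N$ and $N_{\rm b}$ affect the number of iterations only through $I$.

The proof also describes the transient. Near the uniform distribution, the mean update is multiplication by the signed adjacency matrix. The method therefore carries out power iteration on its own sampling noise, without access to that matrix. This stage takes almost all of the running time. The marginals then follow (19), where each vertex moves at a rate set by its excess of cut edges over uncut edges. So a run can appear to make no progress until shortly before it succeeds.

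Our results concern two equal classes, logarithmic average degree and fixed $N$. They do not cover the boundary cases $\gamma=1/2$ and $\sqrt a-\sqrt b=\sqrt2$, and they do not claim that the CE method is faster than algorithms designed for this model. It remains open whether the elite sample version of [15], which always reinforces the best solution found so far, also reaches the threshold in polynomial time.
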